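# Optimal Orderings for Relaxation Methods: The Threshold of Efficient Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schechter posed the problem of choosing $k$ relaxation steps for a symmetric positive definite system so as to decrease the energy of the error as much as possible. Assuming P ≠ NP, we determine how well this can be done in time polynomial in $k$ and the size of the system.

For exact relaxation the threshold is one quarter of the optimal decrease: every smaller fraction can be guaranteed, and no larger one. For steps with squared relative error at most $\delta<1$, the threshold is $(1-\sqrt\delta)/(4+4\sqrt\delta)$. If the groups are disjoint and all steps that do not increase the energy are admitted, the threshold is $\lambda$ on the class of matrices whose eigenvalues, after block diagonal scaling, are at least $\lambda$. For exact relaxation, the worst-case fraction obtained by the largest-residual rule, with residuals scaled by the diagonal blocks, lies between $1/9$ and $2/9$.

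## 1. Introduction

Let $A$ be a real symmetric positive definite matrix, and suppose that

$$r(u)\equiv Au-b=0 \tag{1.1}$$

is to be solved by changing one group of unknowns at a time. The rule of Gauss and Southwell selects the group whose residual is largest. Schechter [18] proved convergence and error estimates for such residually ordered processes, with approximate solution of each group allowed. His proof uses the energy $V(e)=e^TAe$ of the error.

In Section 7 of [18] he observes, following Ostrowski [12], that the best single step need not belong to the best strategy. He formulates the problem of choosing the groups and corrections so that $k$ steps, from a given residual, decrease $V$ as much as possible. He calls it an assignment problem and leaves it untreated.

Later work on orderings and relaxation factors has mostly concerned rates of convergence. Varga [20] compared cyclic orderings, Oswald and Zhou [13] and Sun and Ye [19] compared cyclic with random ones, and Nutini et al. [11] sharpened the estimates for the largest-residual rule. Peng and Yin [14] found optimal constant factors for two groups.

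Closer to Schechter's question is subset selection, in which $k$ unknowns are changed simultaneously by arbitrary amounts. That problem is NP-hard (Natarajan [10]; Davis, Mallat and Avellaneda [4]), and Foster, Karloff and Thaler [7] proved strong inapproximability results for it. For matrices with unit diagonal and eigenvalues at least $\lambda$, Das and Kempe [3] showed that forward selection obtains the fraction $1-e^{-\lambda}$ of the optimal decrease. These results do not determine the best ratio for relaxation, where the order matters and each correction is limited by the current residual.

We prove a hardness theorem for the assignment problem and give two rules that match it in the cases stated in the abstract. As a consequence, the threshold for subset selection on the class just described is exactly $\lambda$. We also show that no sequence of exact relaxations gains more than nine times as much as residual ordering in the energy norm. All ratios refer to the *decrease* of $V$, as in [18], and not to the energy that remains.

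## 2. Notation and Definitions

Write $\langle v,w\rangle=v^TAw$ and $\|v\|^2=V(v)$, and let $|v|$ be the Euclidean norm. If $u^*$ solves (1.1), put $e=u^*-u$. The *gain* from replacing $u$ by $u+x$ is

$$G(x)=V(e)-V(e-x)=2\langle e,x\rangle-\|x\|^2 . \tag{2.1}$$

Since $\langle e,x\rangle=-r^Tx$, it can be computed without knowing $u^*$.

Let the groups $g_1,\dots,g_N$ cover the set of indices. They form a *partition* if they are disjoint, and the problem is *scalar* if each is a single index. Let $H_i$ be the space of vectors vanishing outside $g_i$, and let $P_i$ be the $\langle\,,\rangle$-orthogonal projection on $H_i$. Exact relaxation of $g=g_i$ adds $P_ie$ to $u$ and gains $\|P_ie\|^2=r_g^TA_{gg}^{-1}r_g$.

A *step of tolerance* $\delta$, $0\le\delta\le1$, adds a vector $d\in H_i$, for some $i$, such that

$$\|d-P_ie\|^2\le\delta\|P_ie\|^2 . \tag{2.2}$$

This is condition (3.1) of [18]. It includes $d=\omega P_ie$ when $(\omega-1)^2\le\delta$. The limiting value $\delta=1$ admits exactly the steps that do not increase $V$.

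Let $\Delta_k(\delta)$ be the largest total gain of $k$ such steps from a given $u^{(0)}$. An algorithm is *polynomial* if its time is polynomial in $k$ and the length of the rational data. It has *ratio* $\gamma$ on a class of problems if it always produces $k$ steps of tolerance $\delta$ with gain at least $\gamma\Delta_k(\delta)$. The *threshold* of the class is the supremum of the ratios of polynomial algorithms.

For a partition, write $x=\sum x_i$ with $x_i\in H_i$. We say that $A$ has *lower bound* $\lambda$, $0<\lambda\le1$, if

$$\|x\|^2\ge\lambda\sum_i\|x_i\|^2\qquad\text{for all }x. \tag{2.3}$$

For a scalar problem with unit diagonal this means $A\ge\lambda I$. Finally, put

$$\varepsilon=\frac{1-\sqrt\delta}{1+\sqrt\delta},\qquad
\rho(\delta,\lambda)=\begin{cases}(\varepsilon+\lambda)^2/(4\varepsilon),&\varepsilon\ge\lambda,\\ \lambda,&\varepsilon\le\lambda.\end{cases} \tag{2.4}$$

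## 3. Main Theorem

**Theorem 1.** *Fix $0\le\delta\le1$, a rational $0<\lambda<1$, an integer $c\ge1$, and $\gamma>c\,\rho(\delta,\lambda)$. Consider scalar problems with unit diagonal and $A\ge\lambda I$. Unless P = NP, no polynomial algorithm always finds a vector $x$ with at most $ck$ non-zero components such that*

$$G(x)\ge\gamma\,\Delta_k(\delta).$$

*In particular, the threshold is at most $\rho(\delta,\lambda)$. This remains true when $u^{(0)}=0$, $b=(1,\dots,1)^T$, and the number of non-zero entries in each row is bounded by a constant depending on $\delta,\lambda,c,\gamma$.*

The proof uses a known theorem and two lemmas.

A *projection game* consists of a bipartite graph with sides $U,W$, finite label sets $\Sigma,\Sigma'$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge $vw$. We require all vertices on the same side to have the same degree. The *value* of the game is the largest fraction of edges satisfying $\pi_{vw}(f(v))=f'(w)$, over all labelings $f:U\to\Sigma$ and $f':W\to\Sigma'$. The PCP theorem [2] and Raz's repetition theorem [17], applied to Feige's regular form of satisfiability [6], give the following.

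> For each $\sigma>0$ it is NP-hard to distinguish projection games of value $1$ from those of value at most $\sigma$, with degrees and label sets bounded in terms of $\sigma$.

We associate a matrix with a game. Representing consistent labels by vectors that cancel is an idea found in Arora, Babai, Stern and Sweedyk [1]. Here copies of the game are arranged in layers, so that a correct labeling passes residual from each layer to the next.

Fix an integer $M\ge3$ and a rational $0<\kappa<1-\lambda$, and put $\beta=1-\lambda-\kappa$. A *site* is a pair $a=(v,j)$, where $v\in U$ and the layer $j$ is taken modulo $M$. Let $k=M|U|$ be the number of sites.

For every $j$ and every ordered pair of edges $vw,v'w$ with a common endpoint $w\in W$, equal edges included, introduce a *link* from $a=(v,j)$ to $a'=(v',j+1)$. It carries the maps $\pi=\pi_{vw}$ and $\pi'=\pi_{v'w}$. Every site has $D$ outgoing and $D$ incoming links, where $D$ is the product of the two degrees. There are $kD$ links in all.

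Each site has a vector of unknowns $x_a\in\mathbb R^\Sigma$. Let $t_a$ be the sum of its components. Let $\pi x_a\in\mathbb R^{\Sigma'}$ be obtained by summing the components over each fiber of $\pi$. Define $A$ by

$$x^TAx=\lambda|x|^2+\kappa\sum_a t_a^2+\frac{\beta}{2D}\sum_{\text{links}}|\pi x_a-\pi'x_{a'}|^2 . \tag{3.1}$$

Then $A\ge\lambda I$, the diagonal entries equal $\lambda+\kappa+\beta=1$, and each row has at most $(2D+1)|\Sigma|$ non-zero entries. Take $u^{(0)}=0$ and $b=(1,\dots,1)^T$.

**Lemma 1.** *If the game has value $1$, then $\Delta_k(\delta)\ge k\Gamma$, where $\Gamma$ depends only on $\delta,\lambda,\kappa,M$, and*

$$\lim_{\kappa\to0}\lim_{M\to\infty}\Gamma=1/\rho(\delta,\lambda).$$

*Proof.* Let $f$ belong to a labeling that satisfies every edge, and select the unknown with label $f(v)$ at each site $(v,j)$. Each link contributes $-\beta/(2D)$ to the entry of $A$ joining the selected unknowns at its ends. Selected unknowns in the same layer are not coupled.

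Put $\varepsilon'=\max(\varepsilon,\lambda)$ and $\omega=2/(1+\varepsilon')$, so that $1\le\omega\le1+\sqrt\delta$. Relax each selected unknown once with factor $\omega$, taking the layers in the order $1,\dots,M$. For $j<M$, all corrections in layer $j$ have the same value $d_j$, where

$$d_0=0,\qquad d_j=\omega\left(1+\tfrac12\beta d_{j-1}\right). \tag{3.2}$$

Each gains $(2/\omega-1)d_j^2=\varepsilon'd_j^2$, and the gains in the last layer are non-negative. We may therefore take $\Gamma=M^{-1}\sum_{j<M}\varepsilon'd_j^2$.

Since $\omega\beta/2<1$, the $d_j$ tend to $2/(\varepsilon'+\lambda+\kappa)$. Hence $\Gamma\to4\varepsilon'/(\varepsilon'+\lambda+\kappa)^2$ as $M\to\infty$, and the lemma follows from (2.4). ∎

**Lemma 2.** *If the game has value at most $\sigma$ and $x$ has at most $ck$ non-zero components, then for every $L\ge1$*

$$\frac{G(x)}k\le\frac c{1-\kappa}+\frac1\kappa\left(\frac{2c}L+L^2\sigma\right). \tag{3.3}$$

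*Proof.* Let $S_a\subset\Sigma$ be the support of $x_a$ and $m_a$ its size. Distributing the terms of each site equally over its $2D$ links gives

$$G(x)=\frac1{2D}\sum_{\text{links}}T,\qquad
T=\sum_{s\in\{a,a'\}}\left(2t_s-\kappa t_s^2-\lambda|x_s|^2\right)-\beta|\pi x_a-\pi'x_{a'}|^2 .$$

Since $2t-\kappa t^2\le1/\kappa$, every link has $T\le2/\kappa$.

Call a link *matched* if $\pi(S_a)$ meets $\pi'(S_{a'})$. On an unmatched link,

$$|\pi x_a-\pi'x_{a'}|^2=|\pi x_a|^2+|\pi'x_{a'}|^2 .$$

Each of $x_a$ and $\pi x_a$ has at most $m_a$ non-zero components, with sum $t_a$. If $m_a>0$, both therefore have squared length at least $t_a^2/m_a$. The end $a$ then contributes to $T$ at most

$$2t_a-(\lambda+\beta)t_a^2/m_a\le m_a/(1-\kappa).$$

If $m_a=0$ it contributes zero. The same holds for $a'$. Thus, if $\varphi$ is the fraction of matched links,

$$G(x)\le\frac{ck}{1-\kappa}+\frac{\varphi k}{\kappa}. \tag{3.4}$$

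To estimate $\varphi$, first give each site one label, in any manner, and consider the links from layer $j$ to layer $j+1$. For $w\in W$, project the label of a random neighbor of $w$ to $\Sigma'$. Let $p_w$ and $p'_w$ be the resulting distributions for the two layers. The fraction of these links whose projected labels agree is

$$\frac1{|W|}\sum_w\sum_{l\in\Sigma'}p_w(l)p'_w(l)\le\frac1{|W|}\sum_w\max_l p_w(l)\le\sigma . \tag{3.5}$$

The last inequality holds because we may label each $w$ by a maximizing $l$.

Now choose the labels independently and uniformly from the sets $S_a$, and arbitrarily where $S_a$ is empty. On a matched link with $m_a,m_{a'}\le L$, they agree with probability at least $L^{-2}$. By (3.5), such links form a fraction at most $L^2\sigma$.

At most $ck/L$ sites have $m_a>L$, and they meet a fraction at most $2c/L$ of the links. Hence $\varphi\le2c/L+L^2\sigma$, and (3.4) gives (3.3). ∎

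*Proof of Theorem 1.* By Lemma 1 we can fix $\kappa$ and $M$ so that $\gamma\Gamma>c/(1-\kappa)$. Choose a rational $\theta$ strictly between these numbers. Then choose $L$, and finally $\sigma$, so that the right side of (3.3) is less than $\theta$. None of these choices depends on the game.

Construct (3.1) and apply the supposed algorithm. For a game of value $1$ it returns $x$ with $G(x)>\theta k$. For a game of value at most $\sigma$, Lemma 2 gives $G(x)<\theta k$. Evaluating $G(x)$ distinguishes the two cases in polynomial time, so P = NP. ∎

## 4. Remarks

**Remark 1.** Lemma 2 does not require $x$ to be produced by relaxation. Theorem 1 therefore applies also to methods that use momentum or solve simultaneously for the selected unknowns. The two lemmas also show that it is NP-hard to estimate the number $\Delta_k(\delta)$ within a fixed factor smaller than $1/\rho$.

**Remark 2.** For scalar problems with unit diagonal, $\lambda$ is the spectral quantity in Schechter's reduction factor [18, (3.24)]. The largest eigenvalue of (3.1) is bounded independently of the order, but the bound depends on $\gamma$. We make no sharp claim in terms of the ratio of the extreme eigenvalues. Also, (3.1) has off-diagonal entries of both signs, so the theorem does not cover Stieltjes matrices.

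## 5. Ordering by a Convex Program

For an arbitrary covering, define

$$\|y\|_1=\min\Big\{\sum_i\|y_i\|:\ y=\sum_i y_i,\ y_i\in H_i\Big\}.$$

Put $\Phi_0=0$ and, for $m\ge1$,

$$\Phi_m(e)=\max_y\Big\{2\langle e,y\rangle-2\|y\|^2-\frac1m\|y\|_1^2\Big\}. \tag{5.1}$$

The last term is the cost of an $m$-term approximation in Maurey's sampling argument [16]. Doubling the term $\|y\|^2$ of (2.1) will allow us to use exact relaxations in place of freely chosen coefficients.

The ordering rule is as follows. When $m$ steps remain, relax exactly a group that maximizes

$$\|P_ie\|^2+\Phi_{m-1}(e-P_ie). \tag{5.2}$$

It involves neither $\delta$ nor $\lambda$.

**Theorem 2.** *For every covering, $k$ steps of this rule gain at least $\Phi_k(e^{(0)})$, and*

$$\Phi_k(e^{(0)})\ge\tfrac14\varepsilon\,\Delta_k(\delta)\qquad(0\le\delta\le1). \tag{5.3}$$

*For a partition with lower bound $\lambda$, the factor $\varepsilon/4$ may be replaced by $\rho(\delta,\lambda)/(1+2\lambda)$. For each $\eta>0$, a polynomial algorithm finds $k$ exact relaxations with gain at least $(1-\eta)\Phi_k(e^{(0)})$.*

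We need two lemmas.

**Lemma 3.** *If $x$ is the sum of at most $k$ successive steps of tolerance $\delta$, then $\varepsilon\|x\|_1^2\le kG(x)$.*

*Proof.* For one step $d$, put $p=\|P_ie\|$ and $q=\|d-P_ie\|\le\sqrt\delta\,p$. Its gain is

$$p^2-q^2\ge\varepsilon(p+q)^2\ge\varepsilon\|d\|^2 .$$

Sum over the steps and use $\|x\|_1^2\le(\sum\|d\|)^2\le k\sum\|d\|^2$. ∎

**Lemma 4.** *The maximum of (5.2) over $i$ is at least $\Phi_m(e)$.*

*Proof.* Let $y$ attain the maximum in (5.1). If $y=0$ there is nothing to prove. Otherwise write $y=\sum y_i$ with $\sum\|y_i\|=\|y\|_1=L$. These $y_i$ maximize

$$2\Big\langle e,\sum y_i\Big\rangle-2\Big\|\sum y_i\Big\|^2-\frac1m\Big(\sum\|y_i\|\Big)^2 .$$

Differentiation with respect to a non-zero $y_i$ gives

$$P_i(e-2y)=s_i,\qquad s_i=\frac Lm\,\frac{y_i}{\|y_i\|}. \tag{5.4}$$

Taking inner products with $y_i$ and summing, we find

$$\langle e,y\rangle=2\|y\|^2+L^2/m=\Phi_m(e). \tag{5.5}$$

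The average of the $s_i$ with weights $\|y_i\|/L$ is $y/m$. We can therefore choose $i$ with $y_i\ne0$ and $\langle s_i,y\rangle\ge\|y\|^2/m$. Put $h=P_iy$, so that $P_ie=s_i+2h$, and put $t=1-1/m$. The trial vector $ty$ gives

$$\Phi_{m-1}(e-P_ie)\ge tL^2/m+(4t-2t^2)\|y\|^2-2t\langle s_i+2h,h\rangle .$$

This also holds for $m=1$, when both sides vanish. Now add

$$\|P_ie\|^2=L^2/m^2+4\langle s_i,h\rangle+4\|h\|^2 .$$

It follows that (5.2) is at least

$$\frac{L^2}m+\Big(2-\frac2{m^2}\Big)\|y\|^2+(4-2t)\langle s_i,h\rangle+\frac4m\|h\|^2 .$$

Since $\langle s_i,h\rangle=\langle s_i,y\rangle$, the third term is at least $2\|y\|^2/m$. Comparison with (5.5) proves the lemma. ∎

*Proof of Theorem 2.* The first assertion follows from Lemma 4 by induction.

For (5.3), let $x$ be the sum of an optimal sequence of steps, with gain $\Delta=\Delta_k(\delta)>0$. Put $\alpha=\|x\|^2/\Delta$ and $\ell=\|x\|_1^2/(k\Delta)$. By (2.1), $2\langle e^{(0)},x\rangle=(1+\alpha)\Delta$. Maximizing (5.1) over multiples of $x$ yields

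$$\frac{\Phi_k(e^{(0)})}{\Delta}\ge\frac{(1+\alpha)^2}{4(2\alpha+\ell)}. \tag{5.6}$$

If $\varepsilon>0$, Lemma 3 gives $\ell\le1/\varepsilon$, so the right side is at least

$$f_1(\alpha)=\frac{(1+\alpha)^2}{4(2\alpha+1/\varepsilon)} .$$

This function increases for $\alpha\ge0$, because $\varepsilon\le1$. Since $f_1(0)=\varepsilon/4$, we obtain (5.3). For $\varepsilon=0$, (5.3) is trivial.

For a partition, at most $k$ of the components $x_i$ are non-zero, so (2.3) gives $\ell\le\alpha/\lambda$. The right side of (5.6) is then also at least

$$f_2(\alpha)=\frac{\lambda}{1+2\lambda}\cdot\frac{(1+\alpha)^2}{4\alpha}\ge\frac\lambda{1+2\lambda}.$$

This settles the case $\varepsilon\le\lambda$. If $\varepsilon>\lambda$, use the decreasing function $f_2$ for $\alpha\le\lambda/\varepsilon$, and $f_1$ for $\alpha\ge\lambda/\varepsilon$. Both equal $\rho/(1+2\lambda)$ at $\alpha=\lambda/\varepsilon$.

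It remains to consider the computation. In the variables $y_i$, (5.1) is an explicit concave maximization, which may be restricted to $\sum\|y_i\|\le2m\max_i\|P_ie\|$. The ellipsoid method [8] finds its value within $\tau$ in time polynomial in the length of the data and $\log(1/\tau)$. Using such values in (5.2) loses at most $2k\tau$ in all.

The trial vector $P_ie/3$ shows that $\Phi_k(e)\ge\frac13\max_i\|P_ie\|^2$, so a precision of polynomially many digits suffices. Each exact relaxation is one of $N$ fixed rational affine maps, so the iterates also have polynomial length. ∎

Since $\rho(\delta,\lambda)\to\varepsilon/4$ as $\lambda\to0$, Theorems 1 and 2 give:

**Corollary 1.** *Assume P ≠ NP and fix $0\le\delta<1$. On the class of all symmetric positive definite systems, the threshold is*

$$\frac{1-\sqrt\delta}{4(1+\sqrt\delta)},$$

*both for scalar problems and for arbitrary coverings. For partitions with a fixed rational lower bound $\lambda<1$, it lies between $\rho/(1+2\lambda)$ and $\rho$.*

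## 6. Arbitrary Tolerances

When $\delta=1$ the factor $1+2\lambda$ can be removed.

**Theorem 3.** *Let the groups form a partition, and let a rational lower bound $\lambda$ be given. For each $\eta>0$, a polynomial algorithm finds $k$ steps, none increasing $V$, with total gain at least*

$$(1-\eta)\,\lambda\,\max\{G(x):\ x_i\ne0\text{ for at most }k\text{ groups}\}.$$

By (2.3) the form

$$[v,w]=\langle v,w\rangle-\lambda\sum_j\langle v_j,w_j\rangle$$

is positive semidefinite. Write $\|v\|_0=[v,v]^{1/2}\le\|v\|$, and define

$$\Psi_m(e)=\max\Big\{2\langle e,y\rangle-[y,y]-\sum_j\frac{\|y_j\|^2}{z_j}\Big\}. \tag{6.1}$$

The maximum is over $y$ and weights $0\le z_j\le1$ with $\sum z_j\le m$. Where $z_j=0$ we require $y_j=0$ and omit the term. This is a rescaled form of the Boolean relaxation of sparse regression of Pilanci, Wainwright and El Ghaoui [15].

The objective is concave, upper semicontinuous, and at most $2\langle e,y\rangle-\|y\|^2$. The maximum is therefore attained, with $\|y\|\le2\|e\|$. We must realize its value by steps that never increase $V$.

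**Lemma 5.** *For $m\ge1$ there are an index $i$ and a vector $s_i\in H_i$ such that*

$$G(s_i)\ge0,\qquad G(s_i)+\Psi_{m-1}(e-s_i)\ge\Psi_m(e).$$

*Proof.* Let $(y,z)$ be a maximizer. Increasing weights does not decrease the objective, so we may assume $\sum z_j=\min(m,N)$. For $z_j>0$ put $s_j=y_j/z_j$. Variation of $y_j$ gives

$$\langle s_j,v\rangle=\langle e,v\rangle-[y,v]\qquad(v\in H_j), \tag{6.2}$$

and hence

$$G(s_j)=\|s_j\|^2+2[s_j,y]. \tag{6.3}$$

Let $F=\{j:0<z_j<1\}$. Its total weight is an integer. Transferring weight between its members shows that $\|s_j\|$ has a common value $\mu$ on $F$.

Suppose that $\zeta$ is a probability vector with $\zeta\le z$ and $\zeta_i=z_i>0$, and put $d=\sum\zeta_js_j$. Then $(y-d,z-\zeta)$ is feasible for $\Psi_{m-1}$. The $i$-th component of $y-d$ vanishes, so $\langle s_i,y-d\rangle=[s_i,y-d]$. Substitution in (6.1), using (6.2) and (6.3), gives

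$$G(s_i)+\Psi_{m-1}(e-s_i)-\Psi_m(e)\ \ge\ \|s_i\|^2-\sum_j\zeta_j\|s_j\|^2+2[s_i,d]-[d,d]. \tag{6.4}$$

If some $i$ has $z_i=1$ and $G(s_i)\ge0$, concentrate $\zeta$ at $i$. The right side is then $[s_i,s_i]\ge0$, and we are done.

Otherwise $[s_j,y]<0$ whenever $z_j=1$. Since $\sum z_j[s_j,y]=[y,y]\ge0$, the set $F$ is non-empty, and so has weight at least $1$. Put

$$F^+=\{j\in F:G(s_j)\ge0\},\qquad \theta=\sum_{F^+}z_j,\qquad p=\sum_{F^+}z_js_j .$$

It suffices to find $i\in F^+$ and a probability vector $\zeta\le z$, supported on $F$, such that

$$2[s_i,d]\ge[d,d],\qquad\text{that is,}\qquad\|s_i-d\|_0\le\|s_i\|_0 . \tag{6.5}$$

Indeed, we can then move $\zeta$ toward the unit mass at $i$ until $\zeta_i=z_i$. This multiplies $s_i-d$ by a number in $[0,1]$ and preserves (6.5). The first two terms on the right of (6.4) cancel, and the rest is non-negative.

If $\theta\ge1$, take $\zeta=z/\theta$ on $F^+$. The $\zeta$-average of $[s_i,d]$ is $[d,d]\ge0$, so (6.5) holds for some $i\in F^+$.

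If $\theta<1$, then $F\setminus F^+$ has weight at least $1-\theta$, and $\mu>0$. Take $\zeta=z$ on $F^+$ and place the remaining mass on $F\setminus F^+$, subject to $\zeta\le z$. Thus $d=p+w$ with $\|w\|_0\le(1-\theta)\mu$. By (6.3), $[s_j,y]<-\mu^2/2$ on $F\setminus F^+$. Using $\sum z_j[s_j,y]=[y,y]$ again, we get

$$\tfrac12(1-\theta)\mu^2\le[p,y]-[y,y]\le\tfrac14[p,p].$$

Hence $\theta>0$ and $\|w\|_0\le\|p\|_0$. For $q=p/\theta$ it follows that

$$\|q-d\|_0=\|(1-\theta)q-w\|_0\le(1-\theta)\|q\|_0+\|p\|_0=\|q\|_0 ,$$

or $2[q,d]\ge[d,d]$. Since $q$ is an average of the $s_i$ with $i\in F^+$, one of them satisfies (6.5). ∎

*Proof of Theorem 3.* By Lemma 5 and induction, there are $k$ steps, none increasing $V$, with total gain at least $\Psi_k(e^{(0)})$. Suppose that $x$ involves at most $k$ groups. Give these groups weight $1$ and the others weight $0$, and take $y=\lambda x$. Since $\lambda\le1$,

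$$\Psi_k(e^{(0)})\ge\lambda\Big(2\langle e^{(0)},x\rangle-\lambda[x,x]-\lambda\sum_j\|x_j\|^2\Big)\ge\lambda G(x).$$

To compute a step, note that (6.1) is a second-order cone program. The ellipsoid method gives a feasible point $(\tilde y,\tilde z)$ whose value is within $\tau$ of the maximum. Evaluating the objective midway between this point and the maximizer in Lemma 5 shows that $\|y-\tilde y\|_0^2\le2\tau$.

For each $j$, solve (6.2) with $\tilde y$ in place of $y$. Project the result on the ball (2.2) with $\delta=1$, and round it within that ball to a fixed precision, using $0$ if the ball is too small. The vector $s_i$ of Lemma 5 lies in its ball, so the $i$-th candidate differs from it by at most $\sqrt{2\tau}$ plus the rounding error.

Among the $N$ candidates $s$, choose one maximizing $G(s)+\Psi_{m-1}(e-s)$ within $\tau$. The errors remain in the ball $\|e\|\le\|e^{(0)}\|$. There $\Psi_{m-1}$ has Lipschitz constant at most $4\|e^{(0)}\|$, and $V$ at most $2\|e^{(0)}\|$. Also $\Psi_k(e)\ge\frac12\max_i\|P_ie\|^2$, as $y=P_ie/2$ shows. A precision of polynomially many digits therefore makes the total loss at most $\eta\Psi_k(e^{(0)})$. ∎

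The maximum in Theorem 3 is at least $\Delta_k(1)$, and $\rho(1,\lambda)=\lambda$. Together with Theorem 1 this gives:

**Corollary 2.** *Assume P ≠ NP and fix a rational $0<\lambda<1$. For $\delta=1$, the threshold for partitions with lower bound $\lambda$ is exactly $\lambda$. The same number is the supremum of the polynomial approximation ratios for maximizing $2b^Tx-x^TAx$ over vectors with at most $k$ non-zero components, when $A$ has unit diagonal and $A\ge\lambda I$.*

On this class the corollary improves the ratio $1-e^{-\lambda}$ of [3] and shows that no further improvement is possible. The bound in [3] also holds with a finer parameter, the submodularity ratio. For general set functions given by an oracle, that form of the bound is optimal [9].

## 7. Residual Ordering

Consider exact relaxation of a group with largest $r_g^TA_{gg}^{-1}r_g$, ties going to the smallest index. For a partition, this is the residually ordered process of [18] with the norm (4.2) of that report and $t=1$.

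**Theorem 4.** *For every covering and $0\le\delta<1$, the gain $R_k$ of $k$ steps of this process satisfies $R_k\ge\varepsilon\Delta_k(\delta)/9$.*

*Proof.* As in the analysis of greedy approximation by DeVore and Temlyakov [5], we estimate the displacement in the norm $\|\cdot\|_1$.

Some step gains at most $R_k/k$. Let $x'$ be the displacement before that step, and put $e'=e^{(0)}-x'$. Then $G(x')\le R_k$ and $\max_i\|P_ie'\|\le\sqrt{R_k/k}$. Let $x$ be an optimal displacement, with gain $\Delta=\Delta_k(\delta)$. Convexity of $V$ and Lemma 3 give

$$\Delta-R_k\le2\langle e',x-x'\rangle\le2\sqrt{R_k/k}\,\big(\|x\|_1+\|x'\|_1\big)\le2\sqrt{R_k\Delta/\varepsilon}+2R_k .$$

If $R_k<\varepsilon\Delta/9$, this implies $\Delta<\frac23\Delta+\frac13\Delta$, which is impossible. ∎

## 8. Examples

Let $T_a$, $0\le a<1$, be the tridiagonal matrix of order $k$ with diagonal entries $1$ and adjacent entries $-(1-a^2)/2$. Its eigenvalues exceed $a^2$. Both examples are scalar problems with $u^{(0)}=0$.

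We first show that residual ordering does not reach the threshold $1/4$. Let $J$ be the $k\times k$ matrix of ones, and take

$$A=\begin{bmatrix}I&(a/k)J\\ (a/k)J&T_a\end{bmatrix},\qquad
b=(1,\theta,\dots,\theta^{k-1};\,1,\dots,1)^T,\qquad\theta=1-\frac ak ,$$

with $a>0$. The Schur complement $T_a-a^2J/k$ is positive definite, and hence so is $A$.

After the first $p<k$ unknowns have been relaxed, their residuals vanish. The largest remaining residual has size $\theta^p$, and it occurs at unknown $p+1$ and throughout the second block. Residual ordering therefore relaxes $1,\dots,k$ in turn, and

$$R_k/k\to(1-e^{-2a})/(2a)\qquad(k\to\infty).$$

An exact sweep through the second block instead has corrections tending to $2/(1+a^2)$, by the recurrence (3.2). Thus

$$\limsup_{k\to\infty}\frac{R_k}{\Delta_k(0)}\le\frac{(1+a^2)^2(1-e^{-2a})}{8a}.$$

At $a=1/4$ this equals $0.22209\ldots<2/9$. With Theorem 4, the worst-case ratio of residual ordering for exact relaxation lies between $1/9$ and $2/9$. We have not determined its exact value.

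The second example measures the strategic advantage of inexact steps noted by Ostrowski and Schechter. Take $A=T_0$, $b=(1,\dots,1)^T$ and $\delta<1$. Here $\langle e^{(0)},y\rangle\le\|y\|_1$, so $\Phi_k\le k$, and (5.3) gives $\Delta_k(\delta)\le4k/\varepsilon$. By (3.2), one sweep with $\omega=1+\sqrt\delta$ gains $(4/\varepsilon-o(1))k$.

The constant in (5.3) is therefore best possible, and in this example $\Delta_k(\delta)/\Delta_k(0)\to1/\varepsilon$. By Theorem 2, this quotient never exceeds $4/\varepsilon$ for any system.

## Bibliography

[1] S. Arora, L. Babai, J. Stern and Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. vol. 54 (1997), pp. 317–331.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM vol. 45 (1998), pp. 501–555.

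[3] A. Das and D. Kempe, Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection, Proc. ICML (2011).

[4] G. Davis, S. Mallat and M. Avellaneda, Adaptive greedy approximations, Constr. Approx. vol. 13 (1997), pp. 57–98.

[5] R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. vol. 5 (1996), pp. 173–187.

[6] U. Feige, A threshold of ln n for approximating set cover, J. ACM vol. 45 (1998), pp. 634–652.

[7] D. Foster, H. Karloff and J. Thaler, Variable selection is hard, Proc. COLT (2015).

[8] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[9] C. Harshaw, M. Feldman, J. Ward and A. Karbasi, Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications, Proc. ICML (2019).

[10] B. K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. vol. 24 (1995), pp. 227–234.

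[11] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke, Coordinate descent converges faster with the Gauss–Southwell rule than random selection, Proc. ICML (2015).

[12] A. M. Ostrowski, On the linear iteration procedures for symmetric matrices, Rend. Mat. e Appl. (1954), pp. 140–163.

[13] P. Oswald and W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.

[14] L. Peng and W. Yin, Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares, Proc. ICML (2024), arXiv:2405.16020.

[15] M. Pilanci, M. J. Wainwright and L. El Ghaoui, Sparse learning via Boolean relaxations, Math. Program. vol. 151 (2015), pp. 63–87.

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–81, École Polytechnique.

[17] R. Raz, A parallel repetition theorem, SIAM J. Comput. vol. 27 (1998), pp. 763–803.

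[18] S. Schechter, Relaxation methods for linear equations, AEC Computing and Applied Mathematics Center, New York University, Report NYO-8673 (1958).

[19] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, arXiv:1604.07130.

[20] R. S. Varga, Orderings of the successive overrelaxation scheme, Pacific J. Math. vol. 9 (1959), pp. 925–939.
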